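\documentclass[11pt,a4paper]{amsart}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,upgreek}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{\textbf{H}\hspace{-3pt}}

\newcommand{\rset}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\pil}{\pi^{\lambda}}
\newcommand{\Ul}{U^{\lambda}}
\newcommand{\xs}{x^{\star}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\tv}[1]{\lVert #1\rVert_{\mathrm{TV}}}
\newcommand{\lip}[1]{\lVert #1\rVert_{\mathrm{Lip}}}
\newcommand{\ps}[2]{\langle #1,#2\rangle}
\newcommand{\Hyp}[1]{\textbf{H}\ref{#1}}
\DeclareMathOperator{\tr}{tr}

\title[A short proof of the convergence of MYULA]{Convergence of proximal Markov chain Monte Carlo: a short proof without the Langevin diffusion}
\author{Claude}
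\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The Moreau--Yosida unadjusted Langevin algorithm (MYULA) of Durmus, Moulines and Pereyra is a standard sampler for non-smooth log-concave models. Its main guarantee is an explicit total variation bound on the law of the last iterate, which holds from any starting point and without strong convexity. The existing proof goes through the Langevin diffusion, using Girsanov's theorem and the return times of a reflection coupling. This paper gives a short proof that involves only the kernel of the algorithm. Integration by parts yields an exact formula for the error of one step started at the target. A single smoothing estimate then serves both to add up these errors and to show that the chain forgets its starting point. The outcome is a two-term inequality which implies the original theorem with its stated constants.
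\end{abstract}

\maketitle

\section{Introduction}
Many posterior distributions in Bayesian imaging are log-concave but not smooth. Durmus, Moulines and Pereyra \cite{DMP} proposed to sample them by replacing the non-smooth part of the potential with its Moreau--Yosida envelope and running the unadjusted Langevin algorithm (ULA). Their main result \cite[Theorem 2]{DMP} gives a step size and a number of iterations beyond which every iterate is within $\varepsilon$ of the regularised target in total variation. The simulated time, that is, the step size times the number of iterations, is only logarithmic in $1/\varepsilon$, and is linear in the distance from the starting point to the mode.

There are two main ways to analyse ULA for a convex potential. The first compares the chain with the Langevin diffusion \cite{Dal,DM17}, and the theorem of \cite{DMP} is imported from such an analysis in \cite{DM17}. It requires a change of measure on path space, moment bounds along the chain, and a quantitative ergodic theorem for the diffusion. The second follows an entropy along the iterations. This can be very efficient, but the known results concern averaged laws \cite{DMM}, or need a time polynomial in $1/\varepsilon$ \cite{CB,AC}, or take a functional inequality and an initial density as inputs \cite{CELSZ}. The recent sharp estimates for ULA \cite{PW} and for MYULA \cite{XZ1,XZ2} assume strong convexity.

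This paper proves the theorem from three short lemmas on the kernel of the algorithm. Apart from calculus, the only tools are textbook facts about convex functions and the Gaussian concentration inequality. No stochastic differential equation, entropy, stopping time or small set appears, and the invariant law of the chain is never needed.

Section~\ref{sec:setting} sets out the model and the algorithm. Section~\ref{sec:main} states the results, derives parameter values, and relates each step to earlier work. Section~\ref{sec:conclusion} concludes. The proof is in Appendix~\ref{app:main}, and Appendix~\ref{app:constants} checks that it yields the constants of \cite{DMP}.

\section{Bayesian model and computation}\label{sec:setting}
\subsection{Notations and conventions}
We write $\norm{\cdot}$ for the Euclidean norm on $\rset^d$, and $\norm{u}_\infty$ and $\lip{u}$ for the supremum norm and the Lipschitz constant of a function $u$. For a finite signed measure $\nu$, let $\nu(u)=\int u\,\rmd\nu$ and
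\[
\tv{\nu}=|\nu|(\rset^d)=\sup_{\norm{u}_\infty\le1}|\nu(u)| .
\]
The supremum is the same over Borel or over Lipschitz functions. With this normalisation, which is that of \cite{DMP}, two probability measures are at distance at most $2$. The standard normal distribution function is $\Phi$, and $\uppi=3.14\ldots$

Two classical inequalities will be used. If $U$ is convex and $\nabla U$ is $L$-Lipschitz, then for all $x,y$ \cite[Theorem 2.1.5]{Nes},
\begin{equation}\label{eq:convex}
\frac{\norm{\nabla U(y)-\nabla U(x)}^2}{2L}\le U(y)-U(x)-\ps{\nabla U(x)}{y-x}\le\frac L2\norm{y-x}^2 .
\end{equation}
If $Z$ is a standard Gaussian vector and $u$ is Lipschitz, then \cite[Theorem 5.5]{BLM}
\begin{equation}\label{eq:gauss}
\E[\rme^{u(Z)}]\le\exp\bigl(\E[u(Z)]+\lip{u}^2/2\bigr).
\end{equation}

\subsection{Log-concave models}
The posterior is a probability density $\pi\propto\rme^{-f-g}$ on $\rset^d$ of the following type.
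\begin{assumption}\label{H:form}
The functions $f:\rset^d\to\rset$ and $g:\rset^d\to(-\infty,+\infty]$ are convex and bounded from below, $f$ has an $L_f$-Lipschitz gradient, and $g$ is proper and lower semicontinuous.
\end{assumption}
Fix $\lambda>0$ and define
\[
g^\lambda(x)=\min_{y\in\rset^d}\bigl\{g(y)+\norm{x-y}^2/(2\lambda)\bigr\},\qquad \Ul=f+g^\lambda .
\]
The envelope $g^\lambda$ is convex and has a $\lambda^{-1}$-Lipschitz gradient \cite{RW}. Hence $\Ul$ is convex and $\nabla\Ul$ is Lipschitz with a constant $L\le L_f+\lambda^{-1}$. This is all that the proofs retain from \Hyp{H:form}. The next condition is labelled \textbf{H}3 in \cite{DMP}.
\begin{assumption}\label{H:growth}
There are a minimiser $\xs$ of $\Ul$ and constants $\eta>0$, $M\ge0$ such that $\Ul(x)-\Ul(\xs)\ge\eta\norm{x-\xs}$ whenever $\norm{x-\xs}\ge M$.
\end{assumption}
Under \Hyp{H:growth}, $\pil\propto\rme^{-\Ul}$ is a probability density with moments of all orders.

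\subsection{The Moreau--Yosida unadjusted Langevin algorithm}
With step size $\gamma>0$, MYULA is the Markov chain whose kernel is
\[
R_\gamma u(x)=\E\bigl[u\bigl(x-\gamma\nabla\Ul(x)+\sqrt{2\gamma}\,Z\bigr)\bigr],\qquad Z\sim\mathcal N(0,I_d).
\]
Started at $x$, its $n$th iterate has law $\delta_xR_\gamma^n$.

\section{Proximal MCMC: a direct analysis of MYULA}\label{sec:main}
\subsection{Proposed approach}
We compare the algorithm with the same algorithm started at $\pil$. For $0\le k\le n$,
\begin{equation}\label{eq:split}
\delta_xR_\gamma^n-\pil=(\delta_xR_\gamma^{n-k}-\pil)R_\gamma^{k}+(\pil R_\gamma^{k}-\pil).
\end{equation}
Both terms are controlled by one fact: $R_\gamma^k$ maps functions bounded by $1$ to $(\uppi k\gamma)^{-1/2}$-Lipschitz functions (Lemma~\ref{lem:smooth}).

The second term is a sum of one-step errors tested against such functions. Each error is computed under $\pil$, where we can integrate by parts (Lemma~\ref{lem:bias}). For the first term, the same fact shows that a signed measure of zero mass carried by a ball of radius $\rho$ loses a fixed fraction of its norm in a time of order $\rho^2$. An exponential moment accounts for the mass outside the ball (Lemma~\ref{lem:drift}).

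\subsection{Theoretical convergence analysis}
Throughout the paper,
\[
\alpha=\max(1,4d/\eta,M),\qquad \rho=\alpha+5/\eta .
\]
\begin{theorem}\label{thm:new}
Assume \Hyp{H:form} and \Hyp{H:growth}, and let $\gamma\in(0,1/L]$. For all $x\in\rset^d$, $t\ge0$ and integers $n$ such that $n\gamma\ge t+2\norm{x-\xs}/\eta$,
\begin{equation}\label{eq:main}
\tv{\delta_xR_\gamma^n-\pil}\le3\exp\Bigl(-\frac{8t}{15\rho^2}\Bigr)+L\sqrt{d\gamma t}\,.
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

The result of \cite{DMP} is expressed through $\omega(r)=r^2/\{2\Phi^{-1}(3/4)\}^2$ and the constants
\begin{align*}
\beta&=(\eta/4)(\eta\alpha/4+d)\max\bigl\{1,(\alpha^2+1)^{-1/2}\exp\bigl(\eta(\alpha^2+1)^{1/2}/4\bigr)\bigr\},\\
K&=\exp\bigl[(\eta^2/32)\,\omega\bigl((8/\eta)\log(32\eta^{-2}\beta)\bigr)\bigr],\\
\log\kappa&=-\log(2)(\eta^2/32)\bigl[\log\{8\eta^{-2}\beta(3+4\eta^{-2}K)\}+\log2\bigr]^{-1}.
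\end{align*}
\begin{theorem}[{\cite[Theorem 2]{DMP}}]\label{thm:DMP}
Assume \Hyp{H:form} and \Hyp{H:growth}. Let $\bar\gamma\in(0,1/L]$, $\varepsilon>0$ and $x\in\rset^d$. Take any $A_1\ge\frac12\rme^{\eta\norm{x-\xs}/4}$ and any $A_2>0$, and set
\[
T=\max\Bigl\{32\eta^{-2}\log(8A_1/\varepsilon),\ \frac{\log(16/\varepsilon)}{-\log\kappa}\Bigr\}.
\]
Then $\tv{\delta_xR_\gamma^n-\pil}\le\varepsilon$ whenever $n>T/\gamma$ and
\begin{equation}\label{eq:step}
0<\gamma\le\frac{-d+\sqrt{d^2+(2/3)A_2\varepsilon^2(L^2T)^{-1}}}{2A_2/3}\wedge\bar\gamma .
\end{equation}
\end{theorem}
\begin{proof}
This is Theorem~\ref{thm:new} with $t=3T/4$. The arithmetic is in Appendix~\ref{app:constants}.
\end{proof}

The statement in \cite{DMP} is the particular case
\[
A_1=\tfrac12(G+8\eta^{-2}\beta)+16\eta^{-2}\beta K,\qquad A_2=L^2\{4\eta^{-1}(1+\log G)\}^2,
\]
where $G$ is the sum of $\exp\{(\eta/4)(\norm{x-\xs}^2+1)^{1/2}\}$ and a positive term coming from a drift condition. These values clearly meet our requirements on $A_1$ and $A_2$.

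The conclusion is printed in \cite{DMP} with $\pi$ in place of $\pil$. This is a misprint, as noted in \cite[Section 2.1]{XZ1}: the result quoted from \cite{DM17} concerns the potential that drives the chain. Since $\lambda$ is fixed and $\varepsilon$ is arbitrary, the printed version together with Theorem~\ref{thm:DMP} would force $\pi=\pil$. That fails, for example, when $f=0$ and $\pi$ is uniform on $[-1,1]$. A bound for $\pi$ is given below.

\subsection{Selection of $\lambda$ and $\gamma$}
For $\varepsilon\in(0,2)$, each term of \eqref{eq:main} is at most $\varepsilon/2$ if
\[
t=2\rho^2\log(6/\varepsilon),\qquad \gamma=\frac{\varepsilon^2}{4L^2dt}\wedge\frac1L .
\]
In contrast with \eqref{eq:step}, this step size does not depend on the starting point. From $\xs$, the number of iterations is of order $L^2d\rho^4\varepsilon^{-2}\log^2(6/\varepsilon)$. If $L$ and $1/\eta$ are bounded and $M=O(d)$, this is the order $d^5\varepsilon^{-2}\log^2(1/\varepsilon)$ reported in \cite{DMP}.

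Suppose now that $g$ is Lipschitz. Then
\[
0\le g-g^\lambda\le\sup_{r\ge0}\{r\lip{g}-r^2/(2\lambda)\}=\lambda\lip{g}^2/2 ,
\]
so $\pi\ge\exp(-\lambda\lip{g}^2/2)\,\pil$. It follows that $\tv{\pil-\pi}=2\int(\pil-\pi)_+\le\lambda\lip{g}^2$, as in \cite[Proposition 1]{DMP}. Thus \eqref{eq:main} holds for $\pi$ once $\lambda\lip{g}^2$ is added to its right-hand side, which suggests taking $\lambda$ of order $\varepsilon/\lip{g}^2$.

\subsection{Connections to earlier proofs}
The proof of Theorem~\ref{thm:DMP} in \cite{DM17} has five components:
\begin{enumerate}
\item a comparison of the chain with the diffusion, by Girsanov's theorem and Pinsker's inequality (Proposition 2 there);
\item a drift condition for the chain (Proposition 13);
\item a uniform bound on the second moment of the gradient along the chain (Corollary 14);
\item a drift condition for the diffusion (Proposition 16);
\item a convergence rate for the diffusion, obtained from exponential moments of the successive return times of a reflection coupling (Theorem 17 and Section 5).
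\end{enumerate}
We keep a version of (2). Integration by parts replaces (1), components (3) and (4) are not needed, and (5) is replaced by Lemma~\ref{lem:smooth} and the two inequalities \eqref{eq:contract}. The closest discrete-time analysis is that of De Bortoli and Durmus \cite{DBD}, who establish drift and minorisation conditions for an iterated coupling kernel. It shows that the chain forgets its starting point, and leaves the comparison with $\pil$ to a separate argument.

Several of our ingredients are known. Lemma~\ref{lem:smooth} follows from \cite[Theorem 19]{DM19}. The proof included here is the reflection argument of \cite{LR}, written for moduli of continuity in the spirit of \cite{ACl}. Lemma~\ref{lem:drift} adapts the statement and method of \cite[Proposition 13]{DM17} to a different smoothing of the norm. Proving ergodicity by contracting a well-chosen weighted norm is the idea of Hairer and Mattingly \cite{HM}; see \cite{CM} for a version with signed measures. Summing one-step errors against a regular test function goes back to \cite{TT}, and is done in total variation in \cite{PP}, in both cases with the diffusion semigroup. Starting the scheme at the target is the viewpoint of \cite{DE,PW}. The path used in Lemma~\ref{lem:bias} comes from reading ULA as one leapfrog step \cite{Neal}, and other exact identities, for the invariant law of the chain, appear in \cite{XZ2}.

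What we have not found elsewhere is the use of the identity \eqref{eq:identity} to remove the diffusion from the analysis, and its combination with \eqref{eq:contract} into a proof that is precise enough to give the original constants.

\section{Conclusion}\label{sec:conclusion}
The total variation guarantee for MYULA follows from three properties of its kernel: it smooths bounded functions, it nearly preserves $\pil$, and it keeps an exponential moment bounded. Each has a proof of a few lines, and together they give the main theorem of \cite{DMP} with a simpler bound. We have not tried to improve the order of the complexity, and we have not revisited the separate result \cite[Theorem 3]{DMP}, which assumes strong convexity at large distances.

\appendix

\section{Proof of Theorem~\ref{thm:new}}\label{app:main}
We work under the assumptions of the theorem, and write $U=\Ul$, $R=R_\gamma$ and $F(x)=x-\gamma\nabla U(x)$. After a translation and the addition of a constant, $\xs=0$ and $U(0)=0$, so that $U\ge0$ and $\nabla U(0)=0$. Since $\gamma\le1/L$, expanding the squares gives
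\begin{equation}\label{eq:F}
\norm{F(x)-F(y)}^2\le\norm{x-y}^2,\qquad \norm{F(x)}^2\le\norm{x}^2-2\gamma U(x).
\end{equation}
For the first bound, add the left inequality of \eqref{eq:convex} to the one with $x$ and $y$ exchanged. For the second, use it with $y=0$. Three lemmas prepare the proof.

\begin{lemma}\label{lem:smooth}
If $v$ is a Borel function with $\norm{v}_\infty\le1$ and $n\ge1$, then $\lip{R^nv}\le(\uppi n\gamma)^{-1/2}$.
\end{lemma}
\begin{proof}
Let $p$ be the density of $\mathcal N(0,2\gamma)$ on $\rset$, and set $\varphi_0=\operatorname{sign}$ and $\varphi_{n+1}=\varphi_n*p$. These functions are odd and nondecreasing. For $n\ge1$ and $r\ge0$, we have $\varphi_n(r)=2\Phi(r/\sqrt{2n\gamma})-1\le r/\sqrt{\uppi n\gamma}$. It therefore suffices to show that
\[
|R^nv(x)-R^nv(y)|\le2\varphi_n(\norm{x-y}/2)\qquad\text{for all }x,y .
\]
This is clear for $n=0$. Assume it for $u=R^nv$. Choose Euclidean coordinates on $\rset^d=\rset\times\rset^{d-1}$ in which $F(x)=(r,0)$ and $F(y)=(-r,0)$, where $0\le r\le\norm{x-y}/2$ by \eqref{eq:F}. With $W\sim\mathcal N(0,2\gamma I_{d-1})$,
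\[
Ru(x)-Ru(y)=\int_0^\infty\E[u(s,W)-u(-s,W)]\,\{p(s-r)-p(s+r)\}\,\rmd s .
\]
The factor in braces is nonnegative, and the expectation is at most $2\varphi_n(s)$ in absolute value. As $\varphi_n$ is odd, we get $|Ru(x)-Ru(y)|\le2\varphi_{n+1}(r)\le2\varphi_{n+1}(\norm{x-y}/2)$.
\end{proof}

\begin{lemma}\label{lem:bias}
For all $n\ge1$, $\tv{\pil R^n-\pil}\le L\gamma\sqrt{dn}$.
\end{lemma}
\begin{proof}
Let $X\sim\pil$ and $Z\sim\mathcal N(0,I_d)$ be independent. The path
\[
X_s=X+sZ-(s^2/2)\nabla U(X)
\]
has law $\pil$ at $s=0$ and law $\pil R$ at $s=\sqrt{2\gamma}$. Since $\nabla U$ is Lipschitz, $H=\nabla^2U(X)$ exists almost surely and is symmetric with operator norm at most $L$.

For bounded Lipschitz $w$, integration by parts gives $\E[w(X)\nabla U(X)]=\E[\nabla w(X)]$ and $\E[w(Z)Z]=\E[\nabla w(Z)]$. Let $u$ be bounded, Lipschitz and $C^1$. Integrating the middle term below by parts, in $Z$ for the left equality and in $X$ for the right one, we find
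\[
s\,\E\ps{\nabla u(X_s)}{\nabla U(X)}=\E\bigl[u(X_s)\ps{Z}{\nabla U(X)}\bigr]=\E\ps{\nabla u(X_s)}{Z-(s^2/2)HZ}.
\]
Because $\rmd X_s/\rmd s=Z-s\nabla U(X)$, it follows that
\begin{equation}\label{eq:identity}
\frac{\rmd}{\rmd s}\E[u(X_s)]=\frac{s^2}2\,\E\ps{\nabla u(X_s)}{HZ}=\frac s2\,\E\bigl[u(X_s)(\ps{Z}{HZ}-\tr H)\bigr],
\end{equation}
where the last equality is one more integration by parts in $Z$. Given $X$, the variables $\norm{HZ}$ and $\ps{Z}{HZ}-\tr H$ have second moments $\tr(H^2)$ and $2\tr(H^2)$, and $\tr(H^2)\le L^2d$. Integrating \eqref{eq:identity} over $[0,\sqrt{2\gamma}]$ and using the Cauchy--Schwarz inequality, we obtain
\[
|(\pil R-\pil)(u)|\le L\gamma\sqrt{d/2}\,\min\bigl\{\tfrac23\sqrt\gamma\,\lip{u},\ \norm{u}_\infty\bigr\}.
\]
By mollification, this holds for every bounded Lipschitz $u$.

Now let $v$ be Lipschitz with $\norm{v}_\infty\le1$, and take $u=R^kv$. The minimum is at most $1$ for $k=0$, and at most $1/(2\sqrt k)$ for $k\ge1$ by Lemma~\ref{lem:smooth}. Summing over $0\le k<n$ gives
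\[
|(\pil R^n-\pil)(v)|\le L\gamma\sqrt{d/2}\,\bigl(1+\sqrt{n-1}\bigr)\le L\gamma\sqrt{dn}.\qedhere
\]
\end{proof}

For the last lemma, set $\theta=\eta/4$, $q=\rme^{-2\gamma\theta^2}$ and
\[
h(x)=\min_{r\ge\alpha}\frac{\norm{x}^2+r^2}{2r},\qquad V=\rme^{\theta(h-\rho)} .
\]
The minimum is attained at $r_x=\max(\norm{x},\alpha)$. Thus $h$ is $1$-Lipschitz and $\norm{x}\le h(x)\le r_x$. (Up to an additive constant, $h$ is the Moreau--Yosida envelope of the norm.) Since $\theta(\rho-\alpha)=5/4$,
\begin{equation}\label{eq:V}
V(x)\le\rme^{-5/4}\,\rme^{\theta(\norm{x}-\alpha)_+}.
\end{equation}

\begin{lemma}\label{lem:drift}
We have $\pil(V)\le1$. If $\gamma\eta^2\le4/3$, then $R^nV\le q^nV+0.63$ for all $n\ge0$.
\end{lemma}
\begin{proof}
By \eqref{eq:V}, \Hyp{H:growth} and $\theta\alpha\ge d$, we have $V\le\rme^{-5/4}(1+\rme^{U/4-d})$. Convexity gives $\frac34U(x)\ge U(\frac34x)$, so $\pil(\rme^{U/4})\le(4/3)^d$ by a change of variables. Hence $\pil(V)\le2\rme^{-5/4}\le1$.

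Next, use $r=r_x$ as a candidate in the definition of $h$, and then \eqref{eq:F} and $d/r_x\le\theta$:
\[
Rh(x)\le\frac{\norm{F(x)}^2+2\gamma d+r_x^2}{2r_x}\le h(x)+\gamma\theta-\gamma U(x)/r_x .
\]
Applying \eqref{eq:gauss} to $z\mapsto\theta h(F(x)+\sqrt{2\gamma}z)$ yields
\[
RV(x)\le V(x)\exp\bigl(2\gamma\theta^2-\gamma\theta U(x)/r_x\bigr).
\]
If $\norm{x}\ge\alpha$, then $U(x)/r_x\ge4\theta$ and $RV(x)\le qV(x)$. Otherwise, $RV(x)\le V(x)/q$ and $V(x)\le\rme^{-5/4}$. In both cases $RV\le qV+(q^{-1}-q)\rme^{-5/4}$. By iteration, $R^nV\le q^nV+(1+q^{-1})\rme^{-5/4}$, and the last term is at most $(1+\rme^{1/6})\rme^{-5/4}<0.63$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:new}]
a) \emph{Choice of a block length.} We may assume that the right-hand side of \eqref{eq:main} is less than $2$. Then $L^2\gamma t<4$, and $t>3\rho^2/4$ because $\log(3/2)>2/5$. At a point $y$ of norm $\alpha$, \Hyp{H:growth} and \eqref{eq:convex} give $\eta\alpha\le U(y)\le L\alpha^2/2$, so $\eta\le L\rho/2$. Hence $\gamma\eta^2\le4/3$ and Lemma~\ref{lem:drift} applies. Since $\eta\rho\ge9$, we also get $\gamma\le\rho^2/60$. The integer $m=\lfloor3\rho^2/(4\gamma)\rfloor$ therefore satisfies $m\gamma\ge11\rho^2/15$, which gives
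\[
\rho\,(\uppi m\gamma)^{-1/2}\le2/3,\qquad q^m=\rme^{-\eta^2m\gamma/8}\le\rme^{-7}<0.01 .
\]

b) \emph{Contraction over a block.} Let $\nu$ be a signed measure with $\nu(\rset^d)=0$ for which
\[
N(\nu)=\max\{\tv{\nu},\ |\nu|(V)\}
\]
is finite. The inequality $V\ge1+\theta(h-\rho)$ gives $\norm{y}\le(\rho-1/\theta)+V(y)/\theta$. As $\rho\ge1/\theta$, it follows that $\int\norm{y}\,|\nu|(\rmd y)\le\rho N(\nu)$. By Lemmas~\ref{lem:smooth} and~\ref{lem:drift},
\begin{equation}\label{eq:contract}
\begin{aligned}
\tv{\nu R^m}&=\sup_{\norm{v}_\infty\le1}\bigl|\nu\bigl(R^mv-R^mv(0)\bigr)\bigr|\le\rho\,(\uppi m\gamma)^{-1/2}N(\nu),\\
|\nu R^m|(V)&\le|\nu|(R^mV)\le(q^m+0.63)\,N(\nu).
\end{aligned}
\end{equation}
Thus $N(\nu R^m)\le\frac23N(\nu)$, and $\nu R^m$ again has zero mass.

c) \emph{Conclusion.} Let $j=\lfloor4t/(3\rho^2)\rfloor$ and $k=jm$. Then $k\gamma\le t$, so $(n-k)\gamma\ge2\norm{x}/\eta$ and $q^{n-k}\le\rme^{-\theta\norm{x}}$. By \eqref{eq:V} and Lemma~\ref{lem:drift}, $R^{n-k}V(x)\le\rme^{-5/4}+0.63\le1$. Hence $\nu=\delta_xR^{n-k}-\pil$ satisfies $N(\nu)\le2$. In \eqref{eq:split}, apply b) $j$ times to the first term and Lemma~\ref{lem:bias} to the second:
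\[
\tv{\delta_xR^n-\pil}\le2(2/3)^j+L\gamma\sqrt{dk}\le3\,(2/3)^{4t/(3\rho^2)}+L\sqrt{d\gamma t}.
\]
This implies \eqref{eq:main}, because $2/3<\rme^{-2/5}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:DMP}}\label{app:constants}
It remains to compare the constant $\kappa$ of \cite{DMP} with $\rho$.

\begin{lemma}\label{lem:kappa}
We have $-1/\log\kappa\ge5\rho^2/2$.
\end{lemma}
\begin{proof}
Set $a=\eta\alpha/4\ge1$, $r=\eta\rho/4=a+5/4$ and $\ell=\log(32\eta^{-2}\beta)$. Then $K=\rme^{c\ell^2}$ with $c=1/\{2\Phi^{-1}(3/4)^2\}>1.097$, since $\Phi^{-1}(3/4)<0.675$. Let $B$ be the expression in square brackets in the definition of $\log\kappa$. Dropping the term $3$ gives
\[
B\ge c\ell^2+\log(2\eta^{-2}\rme^\ell).
\]
Put $s=\eta(\alpha^2+1)^{1/2}/4\ge a$. As $\rme^s/s$ increases on $[1,\infty)$, the definition of $\beta$ shows that
\[
\rme^\ell\ge2(a+d)\rme^s/s\ge2(a+1)\rme^a/a .
\]
We use this twice. First, $\eta\le4a$ and $a+1\ge2\sqrt a$, so
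\[
2\eta^{-2}\rme^\ell\ge\tfrac12\rme^aa^{-5/2}\ge\tfrac12(2\rme/5)^{5/2}>\rme^{-1/2}.
\]
Second, the convex function $a\mapsto a+\log(2+2/a)$ lies above its tangent at $a=3$, so
\[
\ell\ge3+\log(8/3)+\tfrac{11}{12}(a-3)\ge\tfrac{11}{12}\bigl(r+\tfrac1{12}\bigr).
\]
Since $r\ge9/4$, these bounds give $B\ge0.92\,(r^2+3/8)-1/2\ge0.88\,r^2$. Finally,
\[
-\frac1{\log\kappa}=\frac{32B}{\eta^2\log2}\ge\frac{1.76}{\log2}\,\rho^2\ge\frac52\rho^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:DMP}]
We may assume that $\varepsilon<2$. The lower bound on $A_1$, Lemma~\ref{lem:kappa}, and the inequality $\sqrt{d^2+z}-d\le z/(2d)$ applied to \eqref{eq:step} give, respectively,
\[
T\ge8\norm{x-\xs}/\eta,\qquad T\ge\tfrac52\rho^2\log(16/\varepsilon),\qquad L^2d\gamma T\le\varepsilon^2/2 .
\]
By the first bound, Theorem~\ref{thm:new} applies with $t=3T/4$ to every $n>T/\gamma$. By the other two,
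\[
\tv{\delta_xR_\gamma^n-\pil}\le3\exp\Bigl(-\frac{2T}{5\rho^2}\Bigr)+L\sqrt{3d\gamma T/4}\le\Bigl(\frac3{16}+\sqrt{\frac38}\Bigr)\varepsilon<\varepsilon .\qedhere
\]
\end{proof}

\end{document}
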